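\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{mathtools,amssymb,booktabs}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{e}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Price of a Cardinality Constraint in Unconstrained Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how far auxiliary variables can replace large penalties when a cardinality constraint is converted to quadratic unconstrained binary form. Consider the sparsest $k$-subgraph problem on $n$ vertices with $k=\Theta(n)$, encoded exactly in an Ising model with $N$ spins, $E$ couplers and couplings of magnitude at most $R$. Up to logarithmic factors, we prove that every encoding whose coefficients depend affinely on the graph satisfies $RN\sqrt E\gtrsim n^{5/2}$, and we construct integer encodings that attain this bound throughout the range $n^2\lesssim E\le N^2$, $R\ge1$. The usual encodings give $n^3$ at best. In particular, about $n^{5/4}$ spins are necessary and sufficient when all coefficients lie in $\{-1,0,1\}$, and with nearly linearly many spins the optimal coefficient range is $\sqrt n$. The construction extends to all constraints that can be checked by circuits of nearly linear size.
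\end{abstract}

\section{Introduction}

Quantum annealers and other Ising machines solve quadratic unconstrained binary optimization (QUBO) problems with a limited number of variables, a limited number of couplers, and coefficients from a limited range. A constrained problem has to fit into these three budgets together with the terms that enforce its constraints. The usual device, a large multiple of the squared violation~\cite{Lucas}, is especially costly in range~\cite{BigM}.

One line of research makes this multiple as small as possible. Lasserre~\cite{Lasserre} and Gusmeroli and Wiegele~\cite{EXPEDIS} give general bounds, which are of order $n^2$ for the sparsest $k$-subgraph problem (SkS) on dense graphs with $k=\Theta(n)$. Following Bihani et al.~\cite{Bihani}, Ku\v{z}el, Koniorczyk and Povh~\cite{KKP} combine a linear and a quadratic penalty and show that any quadratic weight above $(k-1)/2$ suffices. They also explain how weights of this size can push the objective below the precision of a device. Without new variables there is little room left: Lackey~\cite{Lackey} proves that the squared violation has the largest gap among penalties for a cardinality constraint with bounded coefficients.

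A second line of research adds variables. Vysko\v{c}il and Djidjev~\cite{VD} and Suda, Naito and Hasegawa~\cite{Suda} use them to make cardinality penalties sparse. Oku et al.~\cite{Oku} split a large coupling into small ones, at the cost of one new spin for each additional piece; this method has recently been tested on hardware~\cite{Ohno,Radons}. Vinci, Albash and Lidar~\cite{NQAC} raise the energy scale by a factor $C^2$ by repeating each spin $C$ times. These works do not show how much can be gained in principle. As noted in~\cite{KKP} in connection with~\cite{VD}, it has also remained open how the available range should be divided between the objective and the constraint.

Here we find the optimal trade-off between the three budgets, up to logarithmic factors. With $N$ spins, $E$ couplers and range $R$, the relevant quantity is $RN\sqrt E$, and its optimal order is $n^{5/2}$. The upper bound rests on a way of letting many large couplings share their auxiliary spins. The lower bound is unconditional and makes no assumption on how solutions are represented by spins. Its setting is the Ising analogue of the one used for extended formulations of linear programs~\cite{Yannakakis,CLRS}.

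Section~\ref{sec:def} defines exact encodings and states the main theorem. Section~\ref{sec:unit} gives the construction for general constraints. Section~\ref{sec:sks} applies it to SkS and proves the lower bounds, including one for penalties tuned to the instance. Section~\ref{sec:comp} compares the results with earlier encodings, and Section~\ref{sec:sum} concludes.

\section{Exact Encodings of Constrained Quadratic Binary Problems}\label{sec:def}

Let $\cF\subseteq\{0,1\}^n$ be non-empty, and let $Q$ be symmetric, with zero diagonal and entries in $\{-1,0,1\}$. We consider
\begin{equation}\label{eq:problem}
\opt(Q)=\min\{f_Q(x)\mid x\in\cF\},\qquad f_Q(x)=\tfrac12x^\top Qx .
\end{equation}
For SkS, $Q$ is the adjacency matrix of a graph and the feasible set is $\cF_k=\{x\mid \one^\top x=k\}$, where $\one$ is the all-ones vector. We write $\dist(x,\cF)$ for the Hamming distance.

An \emph{Ising model} on $N$ spins is a function
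\[
H(s)=\tfrac12s^\top Js+h^\top s+\mathrm{const},\qquad s\in\{\pm1\}^N,
\]
with $J$ symmetric and zero on the diagonal. The $J_{ab}$ are its \emph{couplings}, the $h_a$ its \emph{fields}, and its minimizers are \emph{ground states}. The same formula defines $H$ on $[-1,1]^N$. A spin $s_a$ corresponds to the bit $(1+s_a)/2$.

\begin{definition}\label{def:enc}
An \emph{exact encoding} of~\eqref{eq:problem}, for a class of matrices $Q$, consists of Ising models $H_Q$ on $N$ spins, states $s(x)$ for $x\in\cF$, and a scale $\gamma\ge1$, such that
\begin{enumerate}
\item[(i)] the coefficients of $H_Q$ are affine functions of $Q$, while $s(x)$ and $\gamma$ do not depend on $Q$;
\item[(ii)] $H_Q(s(x))=\gamma f_Q(x)$ for all $Q$ and all $x\in\cF$;
\item[(iii)] $\min_sH_Q(s)=\gamma\opt(Q)$ for all $Q$.
\end{enumerate}
It has \emph{size} $(N,E,R)$ if at most $E$ pairs of spins, the \emph{couplers}, ever carry a nonzero coupling, and all couplings have absolute value at most $R$. It is \emph{integral} if all couplings and fields are integers in $[-R,R]$. It is \emph{decodable} if $n$ designated spins spell out an optimal solution in every ground state.
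\end{definition}

The condition $\gamma\ge1$ fixes the unit of energy, so that $R$ compares the largest coupling with the contribution of one edge. The definition covers linear and quadratic penalties with weights depending on $n$ and $k$, slack variables, constraint gadgets, repetition codes and minor embeddings, in any combination. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1/2]$ there are $c,K>0$ such that the following holds for SkS when $n$ is large and $\alpha n\le k\le(1-\alpha)n$.
\begin{enumerate}
\item[(a)] Every exact encoding of size $(N,E,R)$ satisfies
\[
RN\sqrt E\;\ge\;\frac{c\,n^{5/2}}{\sqrt{\log(nN)}} .
\]
\item[(b)] If $R\ge1$, $\;Kn^2\log^4n\le E\le N^2$ and $RN\sqrt E\ge Kn^{5/2}\log^4n$, then there is an integral, decodable exact encoding of size $(N,E,R)$.
\end{enumerate}
\end{theorem}

Part (a) allows real couplings and arbitrarily large fields. Both parts are proved in Section~\ref{sec:sks}. Taking $E=N^2$ gives the two most interesting cases.

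\begin{corollary}\label{cor:main}
Let $n$ and $k$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] With coefficients in $\{-1,0,1\}$, an exact encoding of SkS needs $\Omega(n^{5/4}/\log^{1/4}n)$ spins, and $O(n^{5/4}\log^2n)$ spins suffice.
\item[(b)] With $O(n\log^2n)$ spins, range $O(\sqrt n)$ suffices, and range $\Omega(\sqrt n/\log^{9/2}n)$ is needed.
\end{enumerate}
\end{corollary}

\section{Large Penalties from Unit Couplings}\label{sec:unit}

\subsection{A System of Almost Orthogonal Vectors}

We first express a large family of integer vectors as signed sums of vectors that barely overlap. The lemma is an exact, integer relative of Kashin representations~\cite{LV}.

\begin{lemma}\label{lem:gadget}
Let $\Delta$ be a power of two and $q=2^{17}\Delta$. There are matrices $M\in\{0,\pm1\}^{q^2\times q^2}$ and $W\in\{0,\pm1\}^{q^2\times p}$, with $p=O(q^2\log^2q)$, such that
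\begin{enumerate}
\item[(a)] $M^\top M=\Delta I$;
\item[(b)] all entries of $M^\top W$ and all off-diagonal entries of $W^\top W$ lie in $\{0,\pm1\}$;
\item[(c)] for every $u\in\{0,\pm2\}^{q^2}$ there is $y\in\{\pm1\}^p$ with $Wy=Mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the rows by the points of the affine plane $\mathbb F_q^2$. Partition each vertical line into sets of size $\Delta$ and place a Hadamard matrix of order $\Delta$ on each set. This defines $M$ and gives (a).

Let $L$ be the power of two with $400\ln(2q^2)\le L<800\ln(2q^2)$, and put $\omega_0=q/(2L)$. Then $\omega_0\ge2$. To each \emph{scale} $\omega\in\{1,2,4,\dots,\omega_0\}$ assign $L\omega$ non-vertical parallel classes of lines, using no class twice. This is possible since there are $q=2L\omega_0$ such classes. Partition each line of scale $\omega$ into \emph{segments} of $\omega$ points. Every segment $T$ gives a column $w_T$ of $W$, with independent uniform signs on $T$ and zeros elsewhere. There are $Lq^2$ columns per scale, and each point lies in $L\omega$ segments of scale $\omega$. Distinct lines share at most one point, which gives (b).

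\emph{The vectors reachable at one scale.} Fix $\omega$, let $T$ run over the segments of that scale, and put $|\phi|_\omega=\sum_T\|\phi_T\|_2$ for $\phi\in\mathbb R^{q^2}$, where $\phi_T$ is the restriction to $T$. For every $r$,
\begin{equation}\label{eq:dual}
\phi^\top r=\frac1{L\omega}\sum_T\phi_T^\top r_T\le\frac{\|r\|_\infty}{L\sqrt\omega}\,|\phi|_\omega .
\end{equation}
Define
\[
X=\sup_{|\phi|_\omega\le1}\ \sum_T\bigl(\Ex|\phi^\top w_T|-|\phi^\top w_T|\bigr).
\]
Let $\varepsilon_T$ be further independent signs and $\zeta=\sum_T\varepsilon_Tw_T$. Symmetrization, the contraction principle~\cite[Theorem~11.6]{BLM} and~\eqref{eq:dual} give, for $t>0$,
\begin{align*}
\Ex e^{tX}&\le\Ex\exp\Bigl(2t\sup_\phi\sum_T\varepsilon_T|\phi^\top w_T|\Bigr)
\le\Ex\exp\Bigl(2t\sup_\phi\phi^\top\zeta\Bigr)\\
&\le\Ex\exp\Bigl(\frac{2t\|\zeta\|_\infty}{L\sqrt\omega}\Bigr)\le2q^2e^{2t^2/L},
\end{align*}
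because each entry of $\zeta$ is a sum of $L\omega$ independent signs. With $t=L/20$ we get $\Pr(X>1/5)\le2q^2e^{-L/200}\le1/(2q^2)$. So with probability at least $1-1/q$ we have $X\le1/5$ at every scale. Fix such signs.

Khintchine's inequality~\cite{Szarek} gives $\Ex|\phi^\top w_T|\ge\|\phi_T\|_2/\sqrt2$, and hence
$\sum_T|\phi^\top w_T|\ge\frac12|\phi|_\omega$ for all $\phi$. The left side is the support function of the convex set $\mathcal Z_\omega=\{\sum_Ty_Tw_T\mid y_T\in[-1,1]\}$. Therefore
\begin{equation}\label{eq:zono}
\phi^\top r\le\tfrac12|\phi|_\omega\ \text{ for all }\phi\quad\Longrightarrow\quad r\in\mathcal Z_\omega .
\end{equation}
By~\eqref{eq:dual}, $\mathcal Z_\omega$ contains every $r$ with $\|r\|_\infty\le L\sqrt\omega/2$.

\emph{The top scale.} Let $r=Mu$. Its entries are even, $\|r\|_\infty\le2\Delta$ and $\|r\|_2^2\le4\Delta q^2$. Call a segment of scale $\omega_0$ \emph{light} if $\|r_T\|_2^2\le20\Delta q$. The $q/2$ segments of this scale through a point $v$ are disjoint apart from $v$. By Markov's inequality, at least half of them satisfy $\|r_T\|_2^2\le r_v^2+16\Delta q$, and these are light. Thus the number $n_v$ of light segments through $v$ is at least $q/4$, and
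\[
\phi^\top r=\sum_{T\text{ light}}\ \sum_{v\in T}\frac{\phi_vr_v}{n_v}\le\frac4q\sqrt{20\Delta q}\;|\phi|_{\omega_0}\le\tfrac12|\phi|_{\omega_0}.
\]
By~\eqref{eq:zono}, $r\in\mathcal Z_{\omega_0}$.

\emph{Descent.} Suppose that $\omega\ge2$ and that $r\in\mathcal Z_\omega$ has even entries. Round its coefficients independently to signs $y_T$, preserving their means. By Hoeffding's inequality, the residual $r'=r-\sum_Ty_Tw_T$ satisfies $\|r'\|_\infty\le L\sqrt\omega/4$ with probability at least $1-2q^2e^{-L/32}>0$. Such a residual lies in $\mathcal Z_{\omega/2}$, and its entries are even because $L\omega$ is even. After scale $2$ we are left with even entries in $[-L,L]$. At scale $1$ each point carries $L$ columns equal to its unit vector up to sign, and these represent the residual exactly. This proves (c). \qed
\end{proof}

\subsection{Removing Large Couplings}

Call an Ising model \emph{local} if its couplings and fields are integers and $|h_a|+\sum_b|J_{ab}|\le d$ for every spin $a$. Here $d$ is a constant, on which the constants in this section may depend.

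\begin{theorem}\label{thm:compress}
Let $P_0(z)$ be a local Ising model on $m\ge2$ spins, and let $\Delta\le\sqrt m$ be a power of two. There is an Ising model $P_1(z,y)$ with $O(m\log^2m)$ spins, $O(m\Delta^2\log^4m)$ couplers and all couplings in $\{0,\pm1\}$, such that
\[
\min_yP_1(z,y)=\Delta P_0(z)\qquad\text{for all }z .
\]
No two spins of $z$ are coupled in $P_1$, and its only fields are those of $\Delta P_0$.
\end{theorem}

\begin{proof}
Write the quadratic part of $P_0$ as a sum of terms $\pm z_az_b=1-\frac12(z_a\mp z_b)^2$. These terms form a multigraph of degree at most $d$, which splits into fewer than $2d$ matchings. Split each matching into groups of at most $q^2$ terms, with $q$ as in Lemma~\ref{lem:gadget}. There are $O(m/\Delta^2)$ groups.

For one group, collect the numbers $z_a\mp z_b$ in a vector $u\in\{0,\pm2\}^{q^2}$, padded with zeros. The group contributes $-\frac12\Delta\|u\|^2$ to $\Delta P_0$, apart from a constant. Introduce $p$ new spins $y$ and replace this contribution by
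\[
\tfrac12\|Wy\|^2-u^\top M^\top Wy\;=\;-\tfrac12\Delta\|u\|^2+\tfrac12\|Wy-Mu\|^2 .
\]
By Lemma~\ref{lem:gadget}(c), the minimum over $y$ is the original contribution. On the left side, the couplings among the new spins are the off-diagonal entries of $W^\top W$. Each spin of $z$ occurs in at most one entry of $u$, so its couplings to $y$ are entries of $\pm M^\top W$. All of these lie in $\{0,\pm1\}$. Each group uses $O(\Delta^2\log^2m)$ spins and $O(\Delta^4\log^4m)$ couplers. \qed
\end{proof}

\subsection{Sharing the Range between Objective and Constraint}

\begin{definition}
A \emph{local penalty} for $\cF$ is a local Ising model $P_0(z)$, whose first $n$ spins encode $x$, such that $P_0(z)\ge\dist(x,\cF)$ for all $z$ and every $x\in\cF$ extends to a state with $P_0(z)=0$.
\end{definition}

A local penalty has to be amplified by a factor of order $n$ to dominate the objective. We obtain this factor as a product $\rho C^2\Delta$. Here $\rho$ comes from the range, $C^2$ from $C$-fold repetition as in~\cite{NQAC}, and $\Delta$ from Theorem~\ref{thm:compress}.

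\begin{theorem}\label{thm:upper}
Let $n$ be large and let $\cF$ have a local penalty on $m\ge n$ spins. There is a constant $K$ such that, whenever
\[
R\ge1,\qquad Km^2\log^4m\le E\le N^2,\qquad RN\sqrt E\ge Knm^{3/2}\log^4m,
\]
problem~\eqref{eq:problem} has an integral, decodable exact encoding of size $(N,E,R)$ for all $Q$ with entries in $\{0,\pm1\}$.
\end{theorem}

\begin{proof}
\emph{The model.} Let $\rho,C,\Delta$ be powers of two with $\Delta\le\sqrt m$ and
\begin{equation}\label{eq:strength}
9n\le S:=\rho C^2\Delta<36n .
\end{equation}
For $i\le n$ add to the local penalty a spin $z_i'$ and the term $1-z_iz_i'$. Apply Theorem~\ref{thm:compress} to the result to get $P_1$. Replace every spin of $P_1$ by $C$ copies, indexed modulo $C$, and let $\bar s$ be the vector of their averages. Let $x_{i,c}$ be the bit of the $c$-th copy of $z_i$. Put
\[
H'_Q(s)=\rho C^2P_1(\bar s)+4\tilde f(s),\qquad\tilde f(s)=\sum_{i<j}Q_{ij}\,x_{i,\,j\bmod C}\;x_{j,\,i\bmod C}.
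\]
The first term has couplings in $\{0,\pm\rho\}$. The second has couplings in $\{0,\pm1\}$, on pairs that the first does not use. For $x\in\cF$, extend $x$ to a zero of $P_1$ and let all copies agree. The resulting state does not depend on $Q$ and has energy $4f_Q(x)$.

\emph{Exactness.} Fix any state $s$. Draw a random state of $P_1$ by choosing one copy of each spin, uniformly and independently, and let $x$ be its first $n$ bits. Let $\pi_i$ be the fraction of copies of $z_i$ that take the minority value. Then $\Pr(z_i\ne z_i')\ge\pi_i$. Since $P_1$ is multilinear, $P_1(\bar s)$ is the expected energy of the random state, so
\[
\rho C^2P_1(\bar s)\ge S\Bigl(\Ex\dist(x,\cF)+2\sum_i\pi_i\Bigr).
\]
As $C\le n$, each bit $x_{i,c}$ occurs in at most $2n/C$ terms of $\tilde f$. Hence
\[
\Ex|\tilde f(s)-f_Q(x)|\le\frac{2n}C\sum_{i,c}\Ex|x_{i,c}-x_i|\le4n\sum_i\pi_i .
\]
Moreover $f_Q(x)\ge\opt(Q)-n\dist(x,\cF)$. Altogether,
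\[
H'_Q(s)\ge4\opt(Q)+(S-4n)\,\Ex\dist(x,\cF)+(2S-16n)\sum_i\pi_i .
\]
Both coefficients are positive by~\eqref{eq:strength}. So the minimum is $4\opt(Q)$. In a ground state all $\pi_i$ vanish and $x$ is feasible. Its energy is then at least $4f_Q(x)$, so $x$ is optimal.

\emph{The fields.} The linear part of $H'_Q$ is a sum of $O(mn)$ terms $\pm s_a$ or $Q_{ij}s_a$, with $O(n)$ terms for each spin. Introduce $T$ reference spins $r_1,\dots,r_T$, where $T$ is a large constant times $\sqrt{mn}$. List the terms spin by spin and multiply them by $r_1,\dots,r_T$ in cyclic order. No pair of spins is used twice, and each $r_t$ receives at most $\kappa=O(mn/T)$ terms. We may assume that $T>2\kappa+2$. Finally add
\[
\sum_{t<t'}(1-r_tr_{t'})+\sum_t(1-r_t).
\]
If $j\ge1$ reference spins take the minority value, flipping them lowers the first sum by $2j(T-j)\ge jT$ and raises the rest of the energy by at most $2j(\kappa+1)$. So $r=\pm\one$ in every ground state. The energy is $H'_Q(s)$ for $r=\one$ and $H'_Q(-s)+2T$ for $r=-\one$. We have therefore obtained an integral, decodable exact encoding with $\gamma=4$, range $\rho$,
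\begin{equation}\label{eq:count}
O(mC\log^2m)\text{ spins and }O(mn+mC^2\Delta^2\log^4m)\text{ couplers.}
\end{equation}

\emph{The parameters.} For a large constant $K_0$ put
\[
a=\frac N{K_0m\log^2m},\qquad b=\frac{\sqrt{E/m}}{K_0\log^2m},\qquad K=144K_0^2 .
\]
The hypotheses give $12\sqrt m\le b\le a\sqrt m$ and $Rab\ge144n$. By~\eqref{eq:count}, the encoding has size $(N,E,R)$ as soon as $\rho\le R$, $C\le a$ and $C\Delta\le b$. Choose in turn the largest powers of two with
\[
\rho\le R,\qquad C\le\min\{a,b\},\qquad\Delta\le\min\{b/C,\sqrt m\}.
\]
If $a>b$, then $C^2>b^2/4\ge9n$. If $a\le b$, then $C>a/2$ and $b/C<2\sqrt m$, so $C\Delta>b/4$ and $\rho C^2\Delta>Rab/16\ge9n$. Halving one parameter divides the product by $2$ or $4$, so repeated halving reaches~\eqref{eq:strength}. \qed
\end{proof}

The only random ingredient is the choice of signs in Lemma~\ref{lem:gadget}. Given the local penalty, the encoding can thus be written down in randomized polynomial time.

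Local penalties of nearly linear size exist very generally. We use two known facts. First, on any number of vertices there is a multigraph of bounded degree in which every set $U$ of at most half of the vertices is left by at least $|U|$ edges. We call it an \emph{expander}. Second, there are \emph{assignment testers} of nearly linear size \cite[Section~9]{Dinur}, based on~\cite{BS}; see also~\cite{GM}. Precisely, there are $\epsilon>0$ and a finite alphabet with the following property. If $\cF$ is recognized by a Boolean circuit of size $m_0\ge n$, there is a system of $m_0\log^{O(1)}m_0$ two-variable constraints on $x$ and on auxiliary variables over the alphabet, such that every $x\in\cF$ extends to a solution, and every assignment violates at least a fraction $\epsilon\dist(x,\cF)/n$ of the constraints.

\begin{corollary}\label{cor:general}
If $\cF$ is recognized by a circuit of size $n\log^{O(1)}n$, then Theorem~\ref{thm:main}(b) holds for problem~\eqref{eq:problem}, with $\log^4n$ replaced by a larger power of $\log n$.
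\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper} it suffices to find a local penalty on $n\log^{O(1)}n$ spins. We use the degree reduction of~\cite{PY}. Take an assignment tester, repeat it until it has at least $n$ constraints, and encode its symbols by bits. Give each constraint private copies of its bits. Enforce it by a nonnegative integer quadratic function of constant size, whose minimum over its own auxiliary bits is zero exactly when the constraint holds. Join all copies of a bit, including $x_i$ itself for an input bit, by an expander of equality terms.

Suppose that a state violates $V_1$ constraints and $V_2$ equalities. By expansion, at most $V_2$ copies differ from their majority value. The majority assignment therefore violates at most $V_1+V_2$ constraints, and $\dist(x,\cF)\le V_2+(V_1+V_2)/\epsilon$. A constant multiple of the sum of all terms is a local penalty. \qed
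\end{proof}

This covers, for example, every feasible system of linear equations and inequalities with $O(n)$ nonzero integer coefficients of polynomial magnitude.

\section{Application to the Sparsest $k$-Subgraph Problem}\label{sec:sks}

From now on $n$ is large, $\alpha n\le k\le(1-\alpha)n$, and constants may depend on $\alpha$.

\subsection{A Local Penalty of Linear Size}

\begin{proposition}\label{prop:flow}
The set $\cF_k$ has a local penalty on $O(n)$ spins.
\end{proposition}

\begin{proof}
Take an expander on $\{1,\dots,n\}$ and replace each edge by two opposite arcs, each carrying a flow bit. Let $\operatorname{div}(i)$ be the outflow minus the inflow at $i$. Fix $x^0\in\cF_k$ and put
\[
P_0=4\sum_i\bigl(x_i-x_i^0-\operatorname{div}(i)\bigr)^2 .
\]
In spin variables this is a local Ising model. The brackets are integers with sum $\one^\top x-k$, so $P_0\ge|\one^\top x-k|=\dist(x,\cF_k)$. If $x\in\cF_k$, the total of $x-x^0$ over a set $U$ is at most $\min\{|U|,n-|U|\}$, and hence at most the number of arcs leaving $U$. By the max-flow min-cut theorem, some integral flow makes all brackets zero. \qed
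\end{proof}

Theorem~\ref{thm:main}(b) follows from Theorem~\ref{thm:upper} with $m=O(n)$.

\subsection{A Lower Bound for All Exact Encodings}

The idea is as follows. We choose a random feasible solution of almost full entropy for which the spins are only weakly correlated. If $RN\sqrt E$ is small, the bits of the solution then behave like linear functions of the spins, and the couplings are too weak to resist single flips. A flip must therefore preserve the cardinality, so a spin that controls one bit must control a second one. This correlates too many bits.

Reducing correlations at a small cost in entropy is a technique from mean-field approximation~\cite{Eldan,JKR}. Our use of matrix concentration follows its use in lower bounds for locally decodable codes, as in~\cite{AGKM}. We need the following form~\cite[Theorem~4.1]{Tropp}: for symmetric $N\times N$ matrices $A_i$ with $\sum_iA_i^2\preceq I$ and independent uniform signs $\sigma_i$,
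\begin{equation}\label{eq:tropp}
\Pr\Bigl(\Bigl\|\sum_i\sigma_iA_i\Bigr\|\ge\Lambda\Bigr)\le2Ne^{-\Lambda^2/2}.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Let $\ell=\lfloor\min\{k,n-k\}/2\rfloor$ and $m=2\ell$. Let $\Phi$ be any positive number with $\Phi\ge R\sqrt E$, and put
\[
\Lambda=\sqrt{2\ln(4N(m+1))},\qquad\xi=\frac{\Lambda\Phi N}{\sqrt m}.
\]
It suffices to prove that $\ell^2=O(\xi)$.

\emph{Step 1: a family of graphs.}
Choose disjoint vertex sets $Z$ and $V$ with $|Z|=k-\ell\ge\ell$ and $|V|=m$. For $g\in\{0,1\}^V$, let $G_g$ be the complete graph on $n$ vertices with two kinds of edges deleted: those inside $Z$, and those joining $Z$ to a vertex $i\in V$ with $g_i=0$. Its Ising model has the form
\[
H^g=H^0+\sum_{i\in V}g_iK_i .
\]
We write $H^1$ for the model with $g=\one$, and $J^{(i)}$ for the coupling matrix of $K_i$. The couplings of $H^g$ lie in $[-R,R]$ for every $g$, so
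\begin{equation}\label{eq:l1}
\sum_i|J^{(i)}_{ab}|\le2R\qquad\text{for all }a,b,
\end{equation}
and the sum vanishes unless $\{a,b\}$ is a coupler.

Call $\sigma\in\{\pm1\}^V$ \emph{balanced} if its entries sum to zero. A balanced $\sigma$ defines the $k$-set $Z\cup\{i\mid\sigma_i=1\}$; let $s(\sigma)$ be its state. By Definition~\ref{def:enc}(ii),
\begin{equation}\label{eq:read}
K_i(s(\sigma))=\tfrac12\gamma|Z|\,(1+\sigma_i).
\end{equation}
This $k$-set is optimal for $G_g$, and so $s(\sigma)$ is a ground state of $H^g$, in both of the following cases.
\begin{enumerate}
\item[(A)] $g_i=0$ whenever $\sigma_i=1$. The set spans $\binom\ell2$ edges, and every $k$-set contains a clique of $\ell$ vertices outside $Z$.
\item[(B)] $g_i=1$ whenever $\sigma_i=-1$. The set contains all deleted edges.
\end{enumerate}

\emph{Step 2: a weakly correlated distribution.}
Put $\tau=\Phi/\sqrt m$ and $D=\tau^2I+\sum_i(J^{(i)})^2$. The matrices $A_i=\tau D^{-1/2}J^{(i)}D^{-1/2}$ satisfy $\sum_iA_i^2\preceq I$, because $\tau^2D^{-1}\preceq I$. At least $2^m/(m+1)$ sign vectors are balanced. By~\eqref{eq:tropp}, the set $\Omega$ of balanced $\sigma$ with $\|\sum_i\sigma_iA_i\|\le\Lambda$ has at least $2^m/(2m+2)$ elements.

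Let $\beta=m/(100N)$, and let $\nu$ maximize
\[
\Ent(\nu)+\beta\,\|\Ex_\nu s(\sigma)\|_2^2
\]
over the probability measures on $\Omega$, where $\Ent$ is the Shannon entropy in nats. Comparison with the uniform measure gives
\begin{equation}\label{eq:ent}
\Ent(\nu)\ge\ln|\Omega|-m/100\ge m\ln2-m/50 .
\end{equation}
From now on $\sigma$ has law $\nu$. Put $s=s(\sigma)$, $\mu=\Ex s$, $t=s-\mu$ and $\Gamma=\Ex\,tt^\top$.

Let $w$ be a unit eigenvector of $\Gamma$ with eigenvalue $\theta$, and perturb $\nu$ to $(1+\varepsilon w^\top t)\nu$. The mean of $s$ becomes $\mu+\varepsilon\theta w$, and the coefficient of $\varepsilon^2$ in the maximized function is $-\theta/2+\beta\theta^2$. This cannot be positive. Thus $\|\Gamma\|\le50N/m$, and since $\tr\Gamma\le N$, the Frobenius norm of $\Gamma$ is $O(N/\sqrt m)$. By the Cauchy--Schwarz inequality, every matrix $U$ supported on the couplers, with entries in $[-2R,2R]$, satisfies
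\begin{equation}\label{eq:cov}
\sum_{a,b}|U_{ab}\Gamma_{ab}|=O(\xi).
\end{equation}
In particular, by~\eqref{eq:l1}, the numbers $e_{ai}=\sum_b|J^{(i)}_{ab}\Gamma_{ab}|$ satisfy $\sum_{a,i}e_{ai}=O(\xi)$.

Next put $Y_i=\Ex[\sigma_i\,t^\top J^{(i)}t]$. By~\eqref{eq:l1} we have $\tr\sum_i(J^{(i)})^2\le8\Phi^2$. The definition of $\Omega$ therefore gives
\begin{equation}\label{eq:Y}
\sum_iY_i\le\frac\Lambda\tau\,\Ex[t^\top Dt]\le\frac\Lambda\tau\bigl(\tau^2N+8\Phi^2\|\Gamma\|\bigr)=O(\xi).
\end{equation}

\emph{Step 3: stability under single flips.}
Flipping spin $a$ changes an Ising model $H$ by $-2s_a\partial_aH(s)$. Since $t_a$ is zero or has the sign of $s_a$, we have $t_a\partial_aH(s)\le0$ whenever $s$ is a ground state of $H$. Define the random variables
\[
p_a=-t_a\partial_aH^0(s),\qquad p_a'=-t_a\partial_aH^1(s),\qquad u_{ai}=t_a\partial_aK_i(s).
\]
Then $p_a,p_a'\ge0$ by (A) and (B), and $\sum_iu_{ai}=p_a-p_a'$. For a model $H$ with coupling matrix $J$ we have $\Ex\sum_at_a\partial_aH(s)=\Ex[t^\top Jt]$, because $\Ex t=0$. So~\eqref{eq:cov} gives $\Ex\sum_a(p_a+p_a')=O(\xi)$.

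Fix $\sigma$ and $a$. Apply (A) with $g_i=1$ exactly when $\sigma_i=-1$ and $u_{ai}>0$. Then apply (B) with $g_i=0$ exactly when $\sigma_i=1$ and $u_{ai}<0$. This gives
\[
\sum_{i:\,\sigma_i=-1}\max\{u_{ai},0\}\le p_a,\qquad\sum_{i:\,\sigma_i=1}\max\{-u_{ai},0\}\le p_a' .
\]
Summing over $a$ and taking expectations, we obtain
\begin{equation}\label{eq:stable}
\Ex\sum_{a,i}\bigl(|u_{ai}|-\sigma_iu_{ai}\bigr)=O(\xi),\qquad\Ex\sum_a\Bigl|\sum_iu_{ai}\Bigr|=O(\xi).
\end{equation}

\emph{Step 4: linearization.}
Put
\[
B_{ai}=\partial_aK_i(\mu),\qquad v_a=1-\mu_a^2,\qquad c_{ai}=\Ex[t_a\sigma_i].
\]
Then $\partial_aK_i(s)=B_{ai}+(J^{(i)}t)_a$. Because $s_a=\pm1$, we also have $|t_a|=v_a-\mu_at_a$. It follows that $|c_{ai}|\le\Ex|t_a|=v_a$ and
\begin{equation}\label{eq:lin}
\bigl|\Ex[\,|t_a|\,\partial_aK_i(s)]-v_aB_{ai}\bigr|\le e_{ai}.
\end{equation}
Summing~\eqref{eq:lin} over $i$ and using the second part of~\eqref{eq:stable} yields
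\begin{equation}\label{eq:balance}
\sum_av_a\Bigl|\sum_iB_{ai}\Bigr|=O(\xi).
\end{equation}
Define the nonnegative numbers
\[
d_{ai}=v_a|B_{ai}|-B_{ai}c_{ai},\qquad\delta_i=\sum_a\Bigl(e_{ai}+\Ex\bigl[|u_{ai}|-\sigma_iu_{ai}\bigr]\Bigr).
\]
By~\eqref{eq:stable}, $\sum_i\delta_i=O(\xi)$. By~\eqref{eq:lin}, $v_a|B_{ai}|\le\Ex|u_{ai}|+e_{ai}$. Moreover $\sum_a\Ex[\sigma_iu_{ai}]=\sum_aB_{ai}c_{ai}+Y_i$. Hence
\[
0\le\sum_ad_{ai}\le\delta_i+Y_i\qquad\text{for every }i .
\]
In particular $|Y_i|\le Y_i+2\delta_i$. With~\eqref{eq:Y} we conclude that
\begin{equation}\label{eq:defect}
\sum_{a,i}d_{ai}=O(\xi),\qquad\sum_i|Y_i|=O(\xi).
\end{equation}
Finally, expand $K_i(s)=K_i(\mu)+\sum_aB_{ai}t_a+\frac12t^\top J^{(i)}t$ and take the covariance of~\eqref{eq:read} with $\sigma_i$. This gives
\begin{equation}\label{eq:signal}
\tfrac12\gamma|Z|\Var(\sigma_i)\le\sum_av_a|B_{ai}|+|Y_i|+\sum_ae_{ai}.
\end{equation}

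\emph{Step 5: entropy.}
Call $i\in V$ \emph{good} if $|\Ex\sigma_i|<1/2$ and $|\Ex\sigma_i\sigma_j|<1/2$ for all $j\ne i$. A sign whose mean has absolute value at least $1/2$ has entropy below $\ln2-1/8$. By~\eqref{eq:ent} and subadditivity, at most $8m/50$ indices fail the first condition. For the second, take a spanning forest of the graph of pairs with $|\Ex\sigma_i\sigma_j|\ge1/2$. In the chain rule along this forest each edge costs $1/8$ in entropy. So it has at most $8m/50$ edges, and at most $16m/50$ indices fail. Hence at least $m/2=\ell$ indices are good.

Say that spin $a$ \emph{tracks} $i$ if $|c_{ai}|>\frac78v_a$. In this case $v_a>0$, and the identity
\[
c_{ai}=\tfrac12v_a\bigl(\Ex[\sigma_i\mid s_a=1]-\Ex[\sigma_i\mid s_a=-1]\bigr)
\]
shows that $\sigma_i=\operatorname{sign}(c_{ai})\,s_a$ with probability above $7/8$. If $a$ tracks two indices $i\ne j$, then $|\Ex\sigma_i\sigma_j|>1/2$. So a spin that tracks a good index tracks no other index.

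If $a$ does not track $j$, then $v_a|B_{aj}|\le8d_{aj}$. If $a$ tracks a good index $i$, it follows that
\[
v_a|B_{ai}|\le v_a\Bigl|\sum_jB_{aj}\Bigr|+8\sum_{j\ne i}d_{aj}.
\]
For every spin $a$ we thus have
\[
\sum_{i\text{ good}}v_a|B_{ai}|\le v_a\Bigl|\sum_jB_{aj}\Bigr|+16\sum_jd_{aj}.
\]
Now sum~\eqref{eq:signal} over the good indices. By the last inequality, \eqref{eq:balance} and~\eqref{eq:defect}, the right side is $O(\xi)$. Good indices have $\Var(\sigma_i)\ge3/4$, so the left side is at least $3\ell^2/8$. \qed
\end{proof}

\subsection{Penalties Tuned to the Instance}

In the augmented Lagrangian approach of~\cite{KKP}, the objective stays on the original variables and the penalties are adjusted to the graph. Such tuning lies outside Definition~\ref{def:enc}, so we treat it separately, allowing any penalty function in place of the quadratic term.

A \emph{penalty function} is a nonnegative Ising model $P$ on $N$ spins, the first $n$ of which encode $x$, such that every $x\in\cF_k$ extends to a zero of $P$. Its couplings lie in $[-R,R]$ and its fields are unrestricted. A pair $(\lambda,P)$ is \emph{exact} for a graph with adjacency matrix $Q$ if
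\[
\min_s\bigl\{f_Q(x)-\lambda(\one^\top x-k)+P(s)\bigr\}=\opt(Q).
\]

\begin{theorem}\label{thm:tuned}
There are $c,K>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $R\ge1$, $N\ge Kn\log^2n$ and $RN\ge Kn^{3/2}\log^2n$, there is a penalty function with integer coefficients for which $(0,P)$ is exact for all graphs.
\item[(b)] There is a graph for which every exact pair $(\lambda,P)$ has $RN\ge cn^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{thm:compress} to Proposition~\ref{prop:flow}, with $\Delta$ the largest power of two not exceeding $\sqrt n$. Add up $T=\Omega(N/(n\log^2n))$ copies of the result that share only the $n$ spins of $x$, and multiply by $\lfloor R\rfloor$. The shared spins are not coupled to each other, so the couplings lie in $[-R,R]$. For large $K$ we get
\begin{equation}\label{eq:gaplow}
P\ge\lfloor R\rfloor\,T\Delta\,|\one^\top x-k|\ge n\dist(x,\cF_k),
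\end{equation}
which implies exactness.

(b) Let $\ell=\lfloor\min\{k,n-k\}/8\rfloor$. Take disjoint vertex sets $V_1,V_2$ of size $2\ell$, $Z_1,Z_2$ of size $5\ell$, and $Z_0$ of size $k-6\ell$. Join each remaining vertex to all other vertices. Make $V_1$ and $V_2$ cliques, and join all of $V_1\cup Z_1$ to all of $V_2\cup Z_2$. Finally, join $V_1$ to $\ell$ fixed vertices of $Z_1$, and place a complete bipartite graph $K_{\ell,\ell}$ inside $Z_2$.

Every set $Z_0\cup Z_j\cup T$ with $j\in\{1,2\}$, $T\subseteq V_j$ and $|T|=\ell$ spans $\binom\ell2+\ell^2$ edges. These sets are optimal. Indeed, by exchanging vertices we may assume that an optimal set avoids the remaining vertices and contains $Z_0$. It then has $a\ge3\ell$ vertices in one group $V_j\cup Z_j$ and $b=6\ell-a$ in the other. Moving these $b$ vertices into the first group removes at least $3\ell b$ edges and creates at most $3\ell b$. If $v>\ell$ vertices of $V_j$ are now chosen, exchanging one of them for a missing vertex of $Z_j$ removes at least $v-1$ edges and creates at most $v-1$.

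For $j=1$, deleting a vertex of $T$ changes $f_Q(x)-\lambda(\one^\top x-k)$ by $\lambda-(2\ell-1)$. For $j=2$, adding a vertex of $V_2\setminus T$ changes it by $\ell-\lambda$. These two numbers have sum $1-\ell$. Fix $j$ for which the change is at most $(1-\ell)/2$. By exactness, each such move raises $P$ by at least $(\ell-1)/2$ when it starts from a zero of $P$.

Fix $I\subseteq V_j$ with $|I|=\ell$. Every $\sigma\in\{\pm1\}^I$ extends to one of the optimal sets above, and then to a zero $s(\sigma)$ of $P$. Let $\sigma$ be uniform, and let $J$ and $h$ be the coefficients of $P$. The increases of $P$ under the single flips in $I$ have expected sum
\begin{equation}\label{eq:gapup}
-2\,\Ex\sum_{i\in I}\sigma_i\bigl(h_i+(Js(\sigma))_i\bigr)\le2\sum_b\Ex\Bigl|\sum_{i\in I}\sigma_iJ_{ib}\Bigr|\le2RN\sqrt{|I|}.
\end{equation}
All these increases are nonnegative, and on average half of them are at least $(\ell-1)/2$. Hence $RN\ge\sqrt\ell\,(\ell-1)/8$. \qed
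\end{proof}

\section{Comparison with Earlier Encodings}\label{sec:comp}

Table~\ref{tab:comp} lists worst-case sizes. The bounds of~\cite{KKP} improve the general-purpose ones by a factor of order $n$. On the original variables their order is optimal: for the graph in Theorem~\ref{thm:tuned}(b), the quadratic weight must be at least $(\ell-1)/2$, whatever the linear penalty. Repetition trades range for spins but leaves $RN\sqrt E$ unchanged. Theorem~\ref{thm:main} gains a further factor $\sqrt n$ and shows that, logarithms aside, no exact encoding gains more.

\begin{table}[htbp]
\caption{Encodings of SkS with $k=\Theta(n)$. Constant and logarithmic factors are omitted.}
\label{tab:comp}
\centering
\begin{tabular}{lllll}
\toprule
Encoding & $N$ & $E$ & $R$ & $RN\sqrt E$\\
\midrule
Lasserre, EXPEDIS~\cite{Lasserre,EXPEDIS} & $n$ & $n^2$ & $n^2$ & $n^4$\\
Linear and quadratic penalty~\cite{KKP} & $n$ & $n^2$ & $n$ & $n^3$\\
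The same with $C$-fold repetition~\cite{NQAC} & $Cn$ & $C^2n^2$ & $n/C^2$ & $n^3$\\
\midrule
Theorem~\ref{thm:main}(b), few spins & $n$ & $n^2$ & $n^{1/2}$ & $n^{5/2}$\\
Theorem~\ref{thm:main}(b), unit range & $n^{5/4}$ & $n^{5/2}$ & $1$ & $n^{5/2}$\\
Theorem~\ref{thm:main}(b), unit range, few couplers & $n^{3/2}$ & $n^2$ & $1$ & $n^{5/2}$\\
Theorem~\ref{thm:main}(a), any exact encoding & & & & $\ge n^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

The gain comes from Theorem~\ref{thm:compress}. Splitting $m$ couplings of strength $\sqrt m$ one at a time, as in~\cite{Oku}, takes about $m^{3/2}$ auxiliary spins. For a model of bounded degree, treating them together takes $O(m\log^2m)$.

The results also extend the gap problem of~\cite{Lackey} to auxiliary spins. The \emph{gap} of a penalty function is its least value on infeasible $x$. Without auxiliary spins the optimal gap is $O(R)$, independently of $n$. For $R\ge1$ and $N\ge Kn\log^2n$ we have
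\[
\frac{c\,RN}{\sqrt n\,\log^2n}\;\le\;\text{optimal gap}\;\le\;\frac{2RN}{\sqrt{\min\{k,n-k\}}}.
\]
The lower bound is the first inequality of~\eqref{eq:gaplow}. The upper bound is~\eqref{eq:gapup}, applied to any set $I$ of $\min\{k,n-k\}$ variables.

\section{Summary and Outlook}\label{sec:sum}

We have determined, up to logarithmic factors, the resources needed to encode the sparsest $k$-subgraph problem exactly. With unit couplings, about $n^{3/2}$ spins are needed if the objective is left on the original variables, even when the penalties are tuned to the graph. Spreading the objective over auxiliary spins lowers this to $n^{5/4}$, which is optimal among all exact encodings. By Corollary~\ref{cor:general}, a single cardinality constraint is already as expensive as any constraint with circuits of nearly linear size.

These results concern what can be represented. The constants are large, the construction chooses its own coupler graph, and we make no claim about the time a solver needs to find a ground state. It remains open whether encodings that are tuned to the instance and also move the objective can beat the exponent $5/4$. The dependence on $k$ for $k=o(n)$ is open as well.

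\begin{thebibliography}{99}
\bibitem{BigM} Alessandroni, E., Ramos-Calderer, S., Roth, I., Traversi, E., Aolita, L.: Alleviating the quantum Big-$M$ problem. arXiv:2307.10379
\bibitem{AGKM} Alrabiah, O., Guruswami, V., Kothari, P.K., Manohar, P.: A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In: Proc. STOC (2023)
\bibitem{BS} Ben-Sasson, E., Sudan, M.: Short PCPs with polylog query complexity. SIAM J. Comput. 38, 551--607 (2008)
\bibitem{Bihani} Bihani, O., Ku\v{z}el, R., Povh, J., Pucher, D.: Quantum and simulated annealing-based iterative algorithms for QUBO relaxations of the sparsest $k$-subgraph problem. arXiv:2509.08544
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{CLRS} Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM 63(4) (2016)
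\bibitem{Dinur} Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3) (2007)
\bibitem{Eldan} Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields 176, 737--755 (2020)
\bibitem{GM} Goldreich, O., Meir, O.: Bridging a small gap in the gap amplification of assignment testers. ECCC TR05-046, Comment 3 (2007, revised 2019)
\bibitem{EXPEDIS} Gusmeroli, N., Wiegele, A.: EXPEDIS: an exact penalty method over discrete sets. arXiv:1912.09739
\bibitem{JKR} Jain, V., Koehler, F., Risteski, A.: Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In: Proc. STOC (2019)
\bibitem{KKP} Ku\v{z}el, R., Koniorczyk, M., Povh, J.: Linear and quadratic penalties for cardinality constraints in unconstrained binary optimization. arXiv:2611.27623
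\bibitem{Lackey} Lackey, B.: Penalty models for bitstrings of constant Hamming weight. arXiv:1704.07290
\bibitem{Lasserre} Lasserre, J.B.: A MAX-CUT formulation of 0/1 programs. Oper. Res. Lett. 44, 158--164 (2016)
\bibitem{Lucas} Lucas, A.: Ising formulations of many NP problems. Front. Phys. 2, 5 (2014)
\bibitem{LV} Lyubarskii, Y., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory 56, 3491--3501 (2010)
\bibitem{Ohno} Ohno, K., Togawa, N.: Mitigating precision errors in quantum annealing via coefficient reduction of embedded Hamiltonians. arXiv:2604.03546
\bibitem{Oku} Oku, D., Tawada, M., Tanaka, S., Togawa, N.: How to reduce the bit-width of an Ising model by adding auxiliary spins. IEEE Trans. Comput. 71, 223--234 (2022)
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43, 425--440 (1991)
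\bibitem{Radons} Radons, M., Simon, L., Heese, R., Inaba, K., Honjo, T., Takesue, H., Wilke, A.: Coefficient-range mitigation on an 8-bit coherent Ising machine. arXiv:2611.34168
\bibitem{Suda} Suda, K., Naito, S., Hasegawa, Y.: Sparse QUBO formulation for efficient embedding via network-based decomposition of equality and inequality constraints. arXiv:2601.18108
\bibitem{Szarek} Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. 58, 197--208 (1976)
\bibitem{Tropp} Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389--434 (2012)
\bibitem{NQAC} Vinci, W., Albash, T., Lidar, D.A.: Nested quantum annealing correction. npj Quantum Inf. 2, 16017 (2016)
\bibitem{VD} Vysko\v{c}il, T., Djidjev, H.: Embedding equality constraints of optimization problems into a quantum annealer. Algorithms 12, 77 (2019)
\bibitem{Yannakakis} Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. 43, 441--466 (1991)
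\end{thebibliography}

\end{document}
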